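# Exact Asymptotics for Penalized Multivariate Linear Regression with Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalized least squares in the multivariate linear model with Gaussian predictors and errors, allowing any number $q\le n/2$ of responses and an error covariance with eigenvalues bounded away from zero and infinity. The estimate is compared with its counterpart in a fixed design reference model that is specified by two $q\times q$ matrix equations. Outside an exponentially rare event, the two estimates can be coupled at a squared distance of order $q^2/n$, whereas the total prediction error is of order $q$. We prove this for every convex penalty when the predictors and responses together number at most a fixed fraction of $n$ and the reference prediction error covariance is bounded. For the Ky Fan norm we also allow any number of predictors of order $n$, provided that the coefficient matrix is bounded, the predictor covariance is well conditioned and the tuning parameter is bounded below. The main tool is a pointwise bound on the density of the estimate. The resulting range $q=o(n)$ is sharp. In a Ky Fan norm example with $q/n$ tending to an arbitrarily small positive constant, both the reference model and generalized cross validation give the wrong prediction error.

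Key words: Ky Fan norm, convex penalty, Gaussian design, Kac–Rice formula, generalized cross validation.

## 1 Introduction

Pooling information across regressions has the most to offer when there are many of them. Consider $n$ observations on $q$ responses and $p$ predictors,

$$Y=XB+E, \tag{1}$$

where the rows of $X$ are $\mathcal N(0,V)$ with $V$ nonsingular, the rows of $E$ are $\mathcal N(0,\Sigma)$, and all rows are independent. A penalized least squares estimate of the $p\times q$ matrix $B$ is

$$\widehat B\in\arg\min_b\ \frac1{2n}\|Y-Xb\|^2+\rho(b), \tag{2}$$

where $\|\cdot\|$ is the Frobenius norm and $\rho$ is a closed proper convex function.

Yuan, Ekici, Lu and Monteiro (2007) proposed $\rho(b)=\lambda\|b\|_*$, where $\|b\|_*$ is the Ky Fan or nuclear norm. They solved the problem explicitly for an orthogonal design and suggested a generalized cross validation (GCV) rule for tuning. For correlated Gaussian predictors they turned to simulation, and recorded the model error

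$$ME(\widehat B)=(\widehat B-B)'V(\widehat B-B)$$

in examples with $p=q=0.4n$. This leaves the question of what the distribution of $\widehat B$ is when $p$ and $q$ are both large. Later work gave rates of convergence (Negahban and Wainwright, 2011; Bunea, She and Wegkamp, 2011). Rates do not settle the question, because competing methods in this regime often differ only by constant factors.

For one response there is an exact theory, based on approximate message passing or on Gordon's comparison inequality (Bayati and Montanari, 2012; Thrampoulidis, Oymak and Hassibi, 2015; Celentano, Montanari and Wei, 2023). It has been extended to a fixed number of responses by message passing (Loureiro et al., 2021), by the Kac–Rice formula (Asgari, Montanari and Saeed, 2025), and by a min-max theorem for matrix variables (arXiv:2612.44434). The last paper also shows that its comparison admits no probability inequality of Gordon's type once there are two columns. Reeves (2025) obtained dimension-free couplings for a bounded number of steps of an iterative algorithm.

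Less is known when $q$ grows. For multi-task Lasso and elastic net estimates, Bellec and Romon (2021) gave inference for entries and rows of $B$, and Tan, Romon and Bellec (2022) proved that a matrix form of GCV is consistent when $q=o(n)$. These results do not determine the law of the whole estimate, or its risk, in terms of $(B,V,\Sigma)$. To our knowledge it has also been unknown whether the exact theory for convex penalties breaks down at some growth rate of $q$.

In this paper we show that it holds for $q=o(n)$ and can fail beyond. Assume that $q\le n/2$, that $p=O(n)$, and that the eigenvalues of $\Sigma$ are bounded away from zero and infinity. We introduce a reference estimate $B_\theta$, which is a weighted version of (2) under a fixed design. Outside an exponentially rare event, it can be coupled with $\widehat B$ so that

$$\|V^{1/2}(\widehat B-B_\theta)\|^2=O_p(q^2/n).$$

This holds in two settings. In the first, $\rho$ is arbitrary, $(p+q)/n$ stays below one, and the reference prediction error covariance is bounded. In the second, $\rho$ is the Ky Fan penalty and $p$ may exceed $n$, while $B$ is bounded in operator norm, $V$ is well conditioned and $\lambda$ is bounded below. On a regularity event we prove more:

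$$P(\widehat B\in A,\ \text{regularity})\le e^{Cq^2}P(B_\theta\in A)^{c}$$

for every Borel set $A$, including sets defined by the number of selected factors. Finally, the Ky Fan norm itself provides a counterexample when $q$ is proportional to $n$.

The reference model is defined in the next section. Section 3 proves the density bound on which everything rests, and Section 4 derives the main results from it. Tuning is treated in Section 5 and the counterexample in Section 6. Section 7 contains some discussion. A bound on an expected determinant is proved in the Appendix.

## 2 Reference Model

Throughout, $K\ge2$ is a constant and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. The letters $c$ and $C$ denote positive constants that depend only on $K$.

It is convenient to standardize. Put $g(H)=\rho(B+V^{-1/2}H)$, and from now on write $X$ for $XV^{-1/2}$, so that $X$ has independent $\mathcal N(0,1)$ entries. Then $\widehat H=V^{1/2}(\widehat B-B)$ is characterized by

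$$\widehat R=E-X\widehat H,\qquad \widehat S=X'\widehat R/n\in\partial g(\widehat H). \tag{3}$$

Any measurable choice of minimizer may be used, and events concerning $\widehat B$ include its existence.

Let $\theta=(T,W)$ be a pair of positive definite $q\times q$ matrices. Let $G$ be a $p\times q$ matrix with independent $\mathcal N(0,T/n)$ rows, and denote its law by $P_T$ and its density by $\varphi_T$. Define

$$H_\theta(G)=\arg\min_H\ \tfrac12\operatorname{tr}\{(G-H)W(G-H)'\}+g(H),\qquad B_\theta=B+V^{-1/2}H_\theta(G). \tag{4}$$

Thus $B_\theta$ is the penalized estimate with weight matrix $W$ and error covariance $T$, under a fixed design whose Gram matrix is $nV$. When $V=I$ this is the orthogonal design of Yuan et al. (2007). The map $H_\theta$ is nonexpansive in the norm $\|\cdot\,W^{1/2}\|$, and $S=(G-H)W$ belongs to $\partial g(H)$.

The parameters are determined by

$$T=\Sigma+\mathbb E\,H'H,\qquad \mathbb E\,H'G=(I-W)T, \tag{5}$$

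where $H=H_\theta(G)$. These are the natural matrix versions of the familiar state evolution equations. We measure the failure of (5) by

$$d(\theta)=\|(\Sigma+\mathbb EH'H)^{1/2}-T^{1/2}\|+\|\mathbb EH'G-(I-W)T\|.$$

Let $\Theta_K$ be the set of pairs whose eigenvalues lie in $[1/K,K]$, and write $\|\theta\|^2=\|T\|^2+\|W\|^2$.

The first lemma shows that (5) is stable, with a constant free of the dimensions. No strong convexity is needed. The use of a self-consistent cross-covariance resembles Bolthausen (2014), and a related convex problem on a function space appears in Asgari et al. (2025).

**Lemma 1** *For $\theta_1,\theta_2\in\Theta_K$, we have $\|\theta_1-\theta_2\|\le C\{d(\theta_1)+d(\theta_2)\}$.*

*Proof.* Write $\delta=d(\theta_1)+d(\theta_2)$ and $T_{ii}=T_i$. Consider the compact convex set of matrices $T_{12}=T_{21}'$ for which the block matrix $(T_{ij})$ is positive semidefinite. For each of them, let $(G_1,G_2)$ have independent Gaussian rows with covariance $(T_{ij})/n$. Put

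$$H_i=H_{\theta_i}(G_i),\qquad \bar T_{ij}=\Sigma+\mathbb EH_i'H_j,\qquad A_i=\bar T_{ii}^{-1/2}T_i^{1/2}.$$

The map $T_{12}\mapsto A_1'\bar T_{12}A_2$ is continuous and sends the set into itself. Take a fixed point, which exists by Brouwer's theorem.

Let $\bar\xi_1,\bar\xi_2$ be random row vectors with $\mathbb E\bar\xi_i'\bar\xi_j=\bar T_{ij}$, and put $\xi_i=\bar\xi_iA_i$. Then $\mathbb E\xi_i'\xi_j=T_{ij}$. In the $L^2$ norm $|\cdot|$,

$$|\xi_i-\bar\xi_i|=\|T_i^{1/2}-\bar T_{ii}^{1/2}\|\le\delta.$$

Since $\mathbb E(G_j\mid G_i)=G_iT_i^{-1}T_{ij}$, we have $\mathbb EH_i'G_j=(I-W_i+\varepsilon_i)T_{ij}$ with $\|\varepsilon_i\|\le K\delta$. For $S_j=(G_j-H_j)W_j$ this gives

$$\mathbb E\langle H_i,S_j\rangle=\operatorname{tr}\{(I-W_i+\varepsilon_i)T_{ij}W_j\}-\operatorname{tr}(\bar T_{ij}W_j)+\operatorname{tr}(\Sigma W_j).$$

Put $a=\xi_1-\xi_2$, $b=\xi_1W_1-\xi_2W_2$ and $e=\xi_1\varepsilon_1'-\xi_2\varepsilon_2'$. Define $\bar a,\bar b$ in the same way from the $\bar\xi_i$. Monotonicity of $\partial g$ yields

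$$0\le\mathbb E\langle H_1-H_2,S_1-S_2\rangle=\mathbb E\langle a-b+e,b\rangle-\mathbb E\langle\bar a,\bar b\rangle,$$

and hence $|b|^2\le C\delta(|a|+|b|+\delta)$. On the other hand,

$$|\bar b|^2=\|\Sigma^{1/2}(W_1-W_2)\|^2+\mathbb E\|H_1W_1-H_2W_2\|^2,$$

so $\|W_1-W_2\|\le C(|b|+\delta)$. From $aW_1=b-\xi_2(W_1-W_2)$ we also get $|a|\le C(|b|+\delta)$. Therefore $|b|$, $|a|$ and $\|W_1-W_2\|$ are all at most $C\delta$. Finally, $T_1-T_2=\mathbb Ea'\xi_1+\mathbb E\xi_2'a$ has norm at most $C|a|$. ▮

**Lemma 2** *If $p<n$, then (5) has exactly one solution, and it satisfies $(1-p/n)I\preceq W\preceq I$.*

*Proof.* Uniqueness follows from Lemma 1 with $K$ large enough.

The matrix $H$ is the gradient at $GW$ of the convex conjugate of $g(H)+\operatorname{tr}(HWH')/2$. Its derivative with respect to $GW$ is therefore symmetric and lies between $0$ and $I\otimes W^{-1}$. Let $n\Gamma$ be the expected sum of the $p$ diagonal blocks of this derivative, so that $0\preceq\Gamma\preceq(p/n)W^{-1}$. Stein's lemma gives $\mathbb EH'G=\Gamma WT$. Thus $\Gamma$ is continuous in $\theta$, and the second equation of (5) reads $W=(I+\Gamma)^{-1}$.

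Consider the compact convex set on which $(1-p/n)I\preceq W\preceq I$, $T\succeq\Sigma$ and $\operatorname{tr}(T-\Sigma)\le t$. The map

$$\theta\mapsto\bigl(\Sigma+s\,\mathbb EH'H,\ (I+\Gamma)^{-1}\bigr),\qquad s=\min\{1,\ t/\mathbb E\|H\|^2\},$$

sends this set into itself, so it has a fixed point. There, by nonexpansiveness, $y=\mathbb E\|HW^{1/2}\|^2$ satisfies

$$y^{1/2}\le\{(p/n)(\operatorname{tr}\Sigma+y)\}^{1/2}+\sup_W\|H_\theta(0)\|.$$

This bounds $y$ independently of $t$. For large $t$ we thus have $s=1$, and (5) holds. ▮

## 3 A Comparison Inequality

The graph of $\partial g$ can be parametrized by $N=H+S$, with $H=\operatorname{prox}_g(N)$ and $S=N-H$. For almost every $N$, the derivative $J$ of $\operatorname{prox}_g$ exists, is symmetric, and satisfies $0\preceq J\preceq I$. For a positive semidefinite operator $A$ on $p\times q$ matrices, put

$$\Delta_N(A)=\det(I-J+AJ).$$

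If $J$ is invertible, this equals $\det J\cdot\det(D+A)$ with $D=J^{-1}-I\succeq0$. In the reference model $G=H+SW^{-1}$, so $N$ has density

$$f_{T,W}(N)=\varphi_T(H+SW^{-1})\,(\det W)^{-p}\,\Delta_N(I\otimes W). \tag{6}$$

In the regression model the corresponding determinant is random. The next lemma, proved in the Appendix, bounds its mean.

**Lemma 3** *Let $x_1,\dots,x_s$ be independent $\mathcal N(0,\Phi)$ vectors in $\mathbb R^p$, with $\Phi\succ0$. Let $D\succeq0$ have order $pq$, and let $L\succ0$ have order $q$ and smallest eigenvalue $l$. Then*

$$\mathbb E\det\Bigl(D+\sum_{i=1}^s x_ix_i'\otimes I_q\Bigr)\le\Bigl(\frac{\pi^2}{4l}\Bigr)^{q^2-q/2}\prod_{j=0}^{q-1}\frac{(s+2j)!}{\sqrt{2\pi}}\cdot\frac{e^{\operatorname{tr}L}}{(\det L)^s}\,\det(D+\Phi\otimes L).$$

Write

$$\widehat N=\widehat H+\widehat S,\qquad \widehat Q=\widehat R'\widehat R/n,\qquad T_H=\Sigma+H'H,\qquad k=q(q+1)/2,$$

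and $\ell(A)=\operatorname{tr}A-q-\log\det A$.

Our comparison uses the Kac–Rice method, which Maillard, Ben Arous and Biroli (2020) and Asgari et al. (2025) applied to empirical risk minimization. They work on the exponential scale with a fixed number of columns. Here the loss is only a factor $e^{Cq^2}$, and there is no condition on $p$ or $g$.

**Theorem 1** *Let $q\le n/2$. On the event $\widehat Q\succ0$, the pair $(\widehat N,\widehat Q)$ has a density $f$ with the following property. Suppose that $\|S\|_{op}\le K$ and that the eigenvalues of $T_H$, $Q$ and $W$ lie in $[1/K,K]$. Then, with $T=W^{-1}QW^{-1}$,*

$$f(N,Q)\le e^{Cq^2}n^{k/2}f_{T,W}(N)\exp\Bigl[\frac n2\Bigl\{\ell(T^{-1}T_H)-\|\Sigma^{-1/2}(Q+H'S-\Sigma W)Q^{-1/2}\|^2\Bigr\}\Bigr]. \tag{7}$$

*The matrix $W$ may be chosen separately for each $(N,Q)$.*

*Proof.* We express the data in terms of the solution, integrate, and then bound the determinant.

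*Change of variables.* For an $n\times q$ matrix $R$ of full rank, put $Q=R'R/n$. Let the columns of $O=O(R)$ be an orthonormal basis for the complement of the column space of $R$. This choice can be made smoothly on each of countably many charts. By (3), the data have the form

$$X=RQ^{-1}S'+OX_0,\qquad E=R+XH, \tag{8}$$

with $N=\widehat N$, $R=\widehat R$ and some $(n-q)\times p$ matrix $X_0$. The map $(N,R,X_0)\mapsto(X,E)$ is locally Lipschitz, and both spaces have dimension $n(p+q)$.

To find its Jacobian, replace $(dX,dE)$ by $(O'dX,\ R'dX,\ dE-dX\,H)$. This multiplies the determinant by $\det(nQ)^{p/2}$. The first component is $dX_0$ plus terms in $(dN,dR)$. Because $R'X=nS'$, the other two are

$$n\,dS'-dR'X\qquad\text{and}\qquad dR+X\,dH.$$

Eliminating $dR$ leaves the map $dN\mapsto n\,dS+X'X\,dH$. Hence the Jacobian is

$$n^{pq/2}(\det Q)^{-p/2}\Delta_N(n^{-1}X'X\otimes I).$$

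By the area formula (Federer, 1969, Theorem 3.2.5), the law of $(\widehat N,\widehat R,O'X)$ has a density bounded by this Jacobian times the Gaussian density of $(X,E)$.

*Integration.* Under (8),

$$\|X\|^2+\|E\Sigma^{-1/2}\|^2=n\Psi+\operatorname{tr}(X_0\Phi^{-1}X_0'),$$

where

$$\Psi=\|SQ^{-1/2}\|^2+\|\Sigma^{-1/2}(Q+H'S)Q^{-1/2}\|^2,\qquad \Phi=(I+H\Sigma^{-1}H')^{-1}\preceq I.$$

Note that $\det\Phi=\det\Sigma/\det T_H$ and $X'X/n=SQ^{-1}S'+X_0'X_0/n$. Integrate over $X_0$, and over $R$ given $Q$. The second integration replaces $dR$ by $(\pi n)^{nq/2}\Gamma_q(n/2)^{-1}(\det Q)^{(n-q-1)/2}dQ$, where $\Gamma_q$ is the multivariate gamma function (Muirhead, 1982, Chapter 2). We obtain

$$f(N,Q)\le\frac{(n/2)^{nq/2}}{\Gamma_q(n/2)}\Bigl(\frac n{2\pi}\Bigr)^{pq/2}\frac{(\det Q)^{(n-p-q-1)/2}}{(\det\Sigma)^{q/2}(\det T_H)^{(n-q)/2}}\ e^{-n\Psi/2}\ \bar\Delta. \tag{9}$$

Here $\bar\Delta$ is the mean of $\Delta_N(n^{-1}X'X\otimes I)$ when $X_0$ has independent $\mathcal N(0,\Phi)$ rows. By Stirling's formula, the first fraction in (9) is at most $e^{Cq^2}n^{k/2}e^{nq/2}$.

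*The determinant.* By continuity we may assume that $J$ is invertible. Apply Lemma 3 with $s=n-q$, with $L=nW$, and with $n(D+SQ^{-1}S'\otimes I)$ in place of $D$. Since $(n+i)!\le2^{|i|}n^i\,n!$ for $|i|\le n/2$,

$$\prod_{j=0}^{q-1}(n-q+2j)!\le e^{Cq^2}n^{nq-q/2}e^{-nq}.$$

The powers of $n$ therefore cancel. The operator $SQ^{-1}S'\otimes I$ has rank at most $q^2$ and norm at most $C$, while $D+I\otimes W\succeq I/K$. Replacing $\Phi$ by $I$ and removing this operator thus costs a factor of at most $e^{Cq^2}$. Hence

$$\bar\Delta\le e^{Cq^2}e^{n(\operatorname{tr}W-q)}(\det W)^{-n}\Delta_N(I\otimes W).$$

Substituting into (9),

$$f(N,Q)\le e^{Cq^2}n^{k/2}\Bigl(\frac n{2\pi}\Bigr)^{pq/2}(\det Q)^{-p/2}\Delta_N(I\otimes W)\exp\Bigl[-\frac n2\{\Psi+q-2\operatorname{tr}W+\log\det(T^{-1}T_H)\}\Bigr].$$

With $G=H+SW^{-1}$, expanding the squares gives

$$\operatorname{tr}(T^{-1}G'G)+\|\Sigma^{-1/2}(Q+H'S-\Sigma W)Q^{-1/2}\|^2=\Psi-2\operatorname{tr}W+\operatorname{tr}(T^{-1}T_H).$$

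Together with $\det Q=\det T\,(\det W)^2$ and (6), this proves (7). ▮

## 4 Random Design

We use three standard facts.

- If $Z$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- Any law $\nu$ can be coupled with a Gaussian law $\mu$ of covariance at most $\sigma^2I$ so that the mean squared distance is at most $2\sigma^2KL(\nu\|\mu)$ (Talagrand, 1996).
- Hilbert–Schmidt operators satisfy $\|(A'A)^{1/2}-(\tilde A'\tilde A)^{1/2}\|\le\sqrt2\|A-\tilde A\|$ (Araki and Yamagami, 1981). For random matrices $H,\tilde H$ this gives

$$\|(\Sigma+\mathbb EH'H)^{1/2}-(\Sigma+\mathbb E\tilde H'\tilde H)^{1/2}\|^2\le2\,\mathbb E\|H-\tilde H\|^2. \tag{10}$$

Let $\widehat T=\Sigma+ME(\widehat B)$ be the covariance of the prediction error at a new observation. Let $\widehat W$ be the positive definite solution of $\widehat W\widehat T\widehat W=\widehat Q$. Define the regularity event

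$$\mathcal E_K=\{(\widehat T,\widehat W)\in\Theta_{K/2},\ \|\widehat S\|_{op}\le K\}.$$

It holds with a suitable constant whenever $\widehat H$, $\widehat S$, $\widehat Q$ and $\widehat Q^{-1}$ are bounded in operator norm. For a given $\theta=(T,W)$, put

$$\widehat G=\widehat H+\widehat SW^{-1},\qquad \zeta=\|\widehat T-T\|^2+\|\widehat W-W\|^2+\|E'\widehat R/n-\Sigma\widehat W\|^2.$$

The matrix $\widehat G$ is the standardized error of the debiased estimate. By (3), $\widehat H=H_\theta(\widehat G)$ exactly.

**Theorem 2** *Let $q\le n/2$ and $p\le Kn$. Fix $\theta\in\Theta_K$, and put $m=q^2+n\,d(\theta)^2$ and $\mathcal E=\mathcal E_K$. For every closed proper convex penalty, the following statements hold.*

*(a) $\mathbb E(1_{\mathcal E}\,e^{cn\zeta})\le e^{Cm}$.*

*(b) For every Borel set $A$, $P(\mathcal E,\widehat G\in A)\le e^{Cm}P_T(A)^c$. Consequently $P(\mathcal E,\widehat B\in A)\le e^{Cm}P(B_\theta\in A)^c$.*

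*(c) If $P(\mathcal E)\ge1/2$, then $\min_{\Theta_K}d\le Cq/\sqrt n$.*

*(d) If $P(\mathcal E)\ge1/2$, then $G\sim P_T$ can be coupled with the data so that $\mathbb E\{1_{\mathcal E}(\|\widehat G-G\|^2+\zeta)\}\le Cm/n$.*

Thus $m=q^2$ when $\theta$ solves (5). By (c), $m\le Cq^2$ when $\theta$ minimizes $d$ and $P(\mathcal E)\ge1/2$.

*Proof.* *Step 1: choosing the weight.* Apply Theorem 1, with $K^3$ in place of $K$, using the weight $W_1$ that solves $W_1T_HW_1=Q$. Then the term $\ell$ in (7) vanishes. With $G=H+SW_1^{-1}$, the matrix in the remaining term is

$$M=Q+H'S-\Sigma W_1=\{H'G-(I-W_1)T_H\}W_1.$$

At the data it equals $E'\widehat R/n-\Sigma\widehat W$. The change of variables from $Q$ to $W_1$ has Jacobian at most $C^k$. So on $\mathcal E$ the density of $(\widehat N,\widehat W)$ is at most

$$e^{Cq^2}n^{k/2}f_{T_H,W_1}(N)\,e^{-cn\|M\|^2}. \tag{11}$$

*Step 2: decoupling the covariance from $N$.* Let $\Xi$ be uniform on the symmetric matrices of operator norm at most $K^{-1}\sqrt{q/n}$. A symmetric matrix with independent $\mathcal N(0,c/n)$ entries falls in this ball with probability at least $1/2$. Hence the ball has volume at least $e^{-Cq^2}n^{-k/2}$.

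Define $T_1^{-1}=T_H^{-1}+\Xi$. Then $(T_1,W_1)\in\Theta_K$ and $\|T_1-T_H\|\le Cq/\sqrt n$. By Jensen's inequality and $\mathbb E\Xi=0$, for every $G$,

$$\log\mathbb E\varphi_{T_1}(G)\ge\log\varphi_{T_H}(G)+\frac p2\,\mathbb E\log\det(I+T_H^{1/2}\Xi T_H^{1/2})\ge\log\varphi_{T_H}(G)-Cq^2.$$

By (6), $f_{T_H,W_1}(N)$ is therefore at most $e^{Cq^2}n^{k/2}$ times the integral of $f_{T_1,W_1}(N)$ over such $T_1$. On this range,

$$F(G)=\|\Sigma+H'H-T_1\|^2+\|H'G-(I-W_1)T_1\|^2\le C\|M\|^2+Cq^2/n.$$

Write $\theta_1=(T_1,W_1)$ and integrate (11) over $N$ first. For all sufficiently small $c_0\ge0$,

$$\mathbb E(1_{\mathcal E}e^{c_0n\zeta})\le e^{Cq^2}n^k\int_{\Theta_K}e^{2c_0n\|\theta_1-\theta\|^2}\,I(\theta_1)\,d\theta_1, \tag{12}$$

where

$$I(\theta_1)=\int 1\{\|H\|_{op}\le C,\ \|G\|_{op}\le C\}\,e^{-cnF(G)}\,dP_{T_1}(G),\qquad H=H_{\theta_1}(G).$$

*Step 3: bounding the inner integral.* Suppose $I(\theta_1)=e^{-\iota}>0$. Let $\nu$ be the probability law obtained by normalizing the integrand. Then

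$$KL(\nu\|P_{T_1})+cn\,\mathbb E_\nu F=\iota.$$

Talagrand's inequality couples $\tilde G\sim\nu$ with $G\sim P_{T_1}$ so that $\mathbb E\|G-\tilde G\|^2\le C\iota/n$. The same bound holds for $H-\tilde H$, where $\tilde H=H_{\theta_1}(\tilde G)$. Also $\mathbb EF(\tilde G)\le C\iota/n$.

Now (10) bounds the first term of $d(\theta_1)$ by $C\sqrt{\iota/n}$. For the second term, use

$$H'G-\tilde H'\tilde G=(H-\tilde H)'G+\tilde H'(G-\tilde G),$$

together with $\mathbb E\|G\|_{op}^2\le C$ and $\|\tilde H\|_{op}\le C$. It follows that $d(\theta_1)^2\le C\iota/n$, that is,

$$I(\theta_1)\le e^{-cn\,d(\theta_1)^2}. \tag{13}$$

*Step 4: parts (a) and (c).* Lemma 1 gives $d(\theta_1)^2\ge c\|\theta_1-\theta\|^2-d(\theta)^2$. For small $c_0$, (12) is then bounded by a Gaussian integral in $2k$ dimensions, which is at most $(C/n)^k$. This proves (a).

If $\theta_0$ minimizes $d$, Lemma 1 gives $d(\theta_1)^2\ge d(\theta_0)^2/2+c\|\theta_1-\theta_0\|^2$. Taking $c_0=0$ yields $P(\mathcal E)\le\exp\{Cq^2-cn\,d(\theta_0)^2\}$, which proves (c).

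*Step 5: part (b).* By (a), $P(\mathcal E,\ n\zeta>u)\le e^{Cm-cu}$. On $\mathcal E\cap\{n\zeta\le u\}$, apply Theorem 1 with the fixed weight $W$. The matrix $T_1=W^{-1}QW^{-1}$ has eigenvalues in $[c,C]$, and it is within $C\sqrt{u/n}$ of both $T$ and $T_H$. So $n\,\ell(T_1^{-1}T_H)\le Cu$, and

$$P(\mathcal E,\ n\zeta\le u,\ \widehat G\in A)\le e^{C(q^2+u)}n^{k/2}\int P_{T_1}(A)\,dT_1,$$

where the integral is over these $T_1$.

Choose $s>1$, depending only on $K$, so close to one that $(s-1)(x_j-1)\le1/2$ for the eigenvalues $x_j$ of $T^{-1}T_1$. Then

$$\int\varphi_{T_1}^s\varphi_T^{1-s}=\prod_j\Bigl\{\frac{x_j^{s-1}}{1-(s-1)(x_j-1)}\Bigr\}^{-p/2}\ \prod_jx_j^{\,0}$$

would have the wrong orientation if written with $x_j$ inverted, so we record the integral directly:

$$\int\varphi_{T_1}^s\varphi_T^{1-s}=\prod_j\bigl[x_j^{s-1}\{1-(s-1)(x_j-1)\}\bigr]^{-p/2}\le e^{Cp\|T_1-T\|^2}.$$

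Only this last display is used. Its bound holds because the logarithm of each bracket is $O((x_j-1)^2)$. Hölder's inequality now gives $P_{T_1}(A)\le e^{Cu}P_T(A)^{1-1/s}$.

The range of $T_1$ has volume at most

$$e^{Cu}\int e^{-n\|T_1-T\|^2}dT_1\le e^{C(q^2+u)}n^{-k/2}.$$

Altogether,

$$P(\mathcal E,\widehat G\in A)\le e^{Cm}\{e^{Cu}P_T(A)^{1-1/s}+e^{-cu}\}.$$

Taking $u$ to be a small multiple of $-\log P_T(A)$, or letting $u\to\infty$ when $P_T(A)=0$, proves (b).

*Step 6: part (d).* Let $\nu$ be the law of $\widehat G$ given $\mathcal E$, and let $h=d\nu/dP_T$. Since $P_T(h>e^t)\le e^{-t}$, part (b) gives $\nu(\log h>t)\le2e^{Cm-ct}$. Hence $KL(\nu\|P_T)\le Cm$. Use Talagrand's coupling on $\mathcal E$, and draw $G$ independently off $\mathcal E$. The bound for $\zeta$ follows from (a) and Jensen's inequality. ▮

For the Ky Fan norm, the regularity event can be verified directly.

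**Lemma 4** *Let $\rho=\lambda\|\cdot\|_*$ and $q\le n/2$. Suppose that either*

*(i) $p+q\le(1-1/K)n$, $V\succeq I/K$ and $0\le\lambda\le K$; or*

*(ii) $p\le Kn$, $I/K\preceq V\preceq KI$, $\|B\|_{op}\le K$ and $\lambda\ge1/K$.*

*Then there is a constant $K'\ge K$, depending only on $K$, such that $\mathcal E_{K'}$ contains an event $\mathcal A$ that does not depend on $\lambda$ and has probability at least $1-Ce^{-cn}$. In case (i), the solution of (5) lies in $\Theta_{K'}$.*

*Proof.* In case (i), let $P^\perp$ project onto the complement of the column space of $X$. Take

$$\mathcal A=\{cI\preceq X'X/n\preceq CI,\ \ E'E/n\preceq CI,\ \ E'P^\perp E/n\succeq cI\}. \tag{14}$$

All subgradients of $g$ have operator norm at most $K^{3/2}$. So on $\mathcal A$ the matrix $\widehat H=(X'X/n)^{-1}(X'E/n-\widehat S)$ is bounded, and $cI\preceq E'P^\perp E/n\preceq\widehat Q\preceq CI$.

In the reference model $H=G-SW^{-1}$, so (5) and Lemma 2 give

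$$\|T\|_{op}\le K+\{(p/n)^{1/2}\|T\|_{op}^{1/2}+C\}^2.$$

This bounds $T$.

In case (ii), let $X_V=XV^{1/2}$ be the original design. Let $\mathcal A$ be the event that $\|X\|_{op}\le C\sqrt n$ and $cI\preceq Y'Y/n\preceq CI$. The matrix $Z=X_V'\widehat R/(n\lambda)$ is a subgradient of $\|\cdot\|_*$ at $\widehat B$. Hence $\widehat B'Z=(\widehat B'\widehat B)^{1/2}$ and $\widehat B=(\widehat B\widehat B')^{1/2}Z$. These identities give

$$Y'Y=\widehat B'X_V'X_V\widehat B+\widehat R'\widehat R+2n\lambda(\widehat B'\widehat B)^{1/2},\qquad Y=\{I+X_V(\widehat B\widehat B')^{1/2}X_V'/(n\lambda)\}\widehat R.$$

The first equation bounds $\widehat B$ and $\widehat Q$ from above, and therefore also $\widehat H$ and $\widehat S$. The second then bounds $\widehat Q$ from below. ▮

We can now state the main result. For a general penalty, its hypothesis concerns the reference model rather than the regression estimate.

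**Theorem 3** *Let $q\le n/2$, and suppose that one of the following holds.*

*(A) The penalty is any closed proper convex function, $p+q\le(1-1/K)n$, and the solution $\theta$ of (5) has $T\preceq KI$.*

*(B) The conditions of Lemma 4(ii) hold, and $\theta$ minimizes $d$ over $\Theta_{K'}$.*

*Then $B_\theta$ can be coupled with the data so that, for an event $\mathcal A$ of probability at least $1-Ce^{-cn}$,*

$$\mathbb E\Bigl[1_{\mathcal A}\bigl\{\|V^{1/2}(\widehat B-B_\theta)\|^2+\|\widehat T^{1/2}-T^{1/2}\|^2\bigr\}\Bigr]\le Cq^2/n. \tag{15}$$

*In particular, $\operatorname{tr}ME(\widehat B)=\operatorname{tr}(T-\Sigma)+O_p(q\sqrt{q/n})$.*

By Lemma 4(i), condition (A) covers the Ky Fan penalty for every $B$, of any rank and size, when $V^{-1}$ and $\lambda$ are bounded.

*Proof.* We may assume that $n$ exceeds a constant, since otherwise $\mathcal A$ can be taken empty. Case (B) follows from Lemma 4 and Theorem 2(c, d), because $\widehat H=H_\theta(\widehat G)$ and $H_\theta$ is Lipschitz.

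In case (A) we impose an operator norm constraint and then remove it. By Lemma 2, $\theta\in\Theta_K$. Let $H=H_\theta(G)$. For a unit vector $v$, the variable $\|Hv\|$ has mean at most $\sqrt K$, and it is a $C/\sqrt n$-Lipschitz function of standard Gaussian variables. Gaussian concentration over a $1/2$-net of $5^q$ points gives a constant $K_1$ such that

$$P(\|H\|_{op}>K_1-1+t)\le e^{-cnt^2},\qquad t\ge0.$$

Let $\tilde g$ equal $g$ on $\{\|H\|_{op}\le K_1\}$ and $+\infty$ elsewhere. Let $H^\circ$ be the solution of (4) for $\tilde g$, with the same $G$ and $W$. It equals $H$ when $\|H\|_{op}\le K_1$, so

$$\mathbb E\|H-H^\circ\|^2\le Cqe^{-cn}\le Cq^2/n.$$

By (10) and $\mathbb E\|G\|_{op}^2\le C$, the discrepancy $d(\theta)$ computed for $\tilde g$ is at most $Cq/\sqrt n$.

Let $(\tilde H,\tilde S)$ solve (3) for $\tilde g$. On the event (14), this solution is regular with a constant depending only on $K$. Theorem 2(d) couples $G$ with $\tilde G=\tilde H+\tilde SW^{-1}$ at mean squared distance at most $Cq^2/n$ on $\mathcal A$. With $S=(G-H)W\in\partial g(H)$, it follows that

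$$\mathbb E\bigl[1_{\mathcal A}\{\|\tilde H-H\|^2+\|\tilde S-S\|^2+\|\Sigma+\tilde H'\tilde H-T\|^2\}\bigr]\le Cq^2/n.$$

So $(H,S)$ nearly solves the unconstrained equation (3), with error

$$r=X'(E-XH)/n-S=(\tilde S-S)+X'X(\tilde H-H)/n.$$

By monotonicity of $\partial g$,

$$0\le\langle\widehat S-S,\widehat H-H\rangle=\langle r,\widehat H-H\rangle-\|X(\widehat H-H)\|^2/n.$$

Hence $\|\widehat H-H\|\le C\|r\|$ on $\mathcal A$, which bounds the first term of (15). The second term is bounded by applying the Araki–Yamagami inequality to $\widehat H$ and $\tilde H$. The last assertion follows from $\operatorname{tr}\widehat T=\|\widehat T^{1/2}\|^2$. ▮

## 5 Tuning

By definition $\widehat T=\widehat W^{-1}\widehat Q\widehat W^{-1}$, so an estimate of $\widehat W$ yields an estimate of the prediction error. Let

$$\bar W_{ab}=\frac1n\sum_{i=1}^n\frac{\partial\widehat R_{ib}}{\partial Y_{ia}},\qquad \mathrm{GCV}(\lambda)=\frac1n\|\widehat R\,\bar W^{-1}\|^2. \tag{16}$$

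This is the statistic that Tan et al. (2022) studied for the multi-task elastic net. It differs from the criterion of Yuan et al. (2007), which rests on a ridge approximation.

The fitted values are a proximal map of $Y$ with range in the column space of $X$. Their derivative is therefore symmetric and lies between $0$ and $(I-P^\perp)\otimes I$. Hence

$$(1-p/n)I\preceq\bar W\preceq I. \tag{17}$$

**Corollary 1** *Under the conditions of Lemma 4(i),*

$$\mathbb E[1_{\mathcal A}\{\mathrm{GCV}(\lambda)-\operatorname{tr}\widehat T\}^2]\le Cq^3/n.$$

*If $\hat\lambda$ minimizes GCV over $\lceil(n/q)^{1/3}\rceil$ equally spaced points of $[0,K]$, then*

$$\operatorname{tr}ME(\widehat B_{\hat\lambda})\le\min_{0\le\lambda\le K}\operatorname{tr}ME(\widehat B_\lambda)+O_p\{q(q/n)^{1/3}\}.$$

*Proof.* For a standard Gaussian vector $z$ and a Lipschitz map $h$, we have $\mathbb E(z'h-\operatorname{div}h)^2\le\mathbb E\|h\|^2+\mathbb E\|\nabla h\|^2$ (Bellec and Zhang, 2021). Condition on a design that satisfies the first requirement of (14). Apply the inequality to each column $z$ of $E\Sigma^{-1/2}$ and each column $h$ of $\widehat R$. The residual $\widehat R=P^\perp E+X(X'X/n)^{-1}\widehat S$ is $1$-Lipschitz in $E$, and its mean squared norm is at most $Cnq$. Summing over the $q^2$ pairs gives

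$$\mathbb E(\|E'\widehat R/n-\Sigma\bar W\|^2\mid X)\le Cq^2/n.$$

With Theorem 2(d), this shows that $\mathbb E(1_{\mathcal A}\|\bar W-\widehat W\|^2)\le Cq^2/n$. By (17), on $\mathcal A$,

$$|\mathrm{GCV}-\operatorname{tr}\widehat T|\le C\sqrt q\,\|\bar W-\widehat W\|,$$

which proves the first claim.

Strong convexity of the loss gives $\|\widehat H_\lambda-\widehat H_{\lambda'}\|\le C\sqrt q\,|\lambda-\lambda'|$ on $\mathcal A$. So $\operatorname{tr}ME$ is $Cq$-Lipschitz in $\lambda$ there. On a grid of $j$ points, the excess model error is thus $O_p(q\sqrt{jq/n}+q/j)$. ▮

## 6 Proportionally Many Responses

Theorem 3 and Corollary 1 give negligible errors per response when $q=o(n)$. This condition cannot be weakened to $q\le\kappa n$ for any $\kappa>0$.

**Theorem 4** *Let $V=I$, $\Sigma=I$, $B=0$ and $\rho=\lambda\|\cdot\|_*$. Suppose that $p/n\to\gamma$ and $q/n\to\kappa$, where $0<\gamma<\kappa<1/2$, and let $(T,W)$ solve (5). There is $\lambda_0>0$ such that, for all but countably many $\lambda\in(0,\lambda_0)$:*

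*(a) $|\operatorname{tr}\widehat T-\operatorname{tr}T|/q$ exceeds a positive constant with probability tending to one;*

*(b) $\{\mathrm{GCV}(\lambda)-\operatorname{tr}\widehat T\}/q$ does not tend to zero in probability.*

The example satisfies condition (A), so the bound in (15) is of the right order here.

*Proof.* Put $a=1-\gamma$ and $r=\gamma/\kappa$. Write $A=X'X/n$, let $H_0=(X'X)^{-1}X'E$, and put

$$M=(H_0H_0')^{1/2},\qquad U=M^{-1}H_0,$$

so that $UU'=I$. We have $H_0=A^{-1/2}Z/\sqrt n$, where $Z$ is a $p\times q$ standard Gaussian matrix independent of $A$. The spectra of $A$ and $M$ eventually stay in a compact subset of $(0,\infty)$. Hence, for $\lambda$ below some $\lambda_0$, the matrix $M-\lambda A^{-1}$ is positive definite. Then

$$\widehat H=(M-\lambda A^{-1})U,\qquad\widehat S=\lambda U \tag{18}$$

solve (3). Consequently, almost surely,

$$\frac1q\operatorname{tr}\widehat T\to\Pi(\lambda)=\frac1a-2\beta\lambda+\alpha\lambda^2,\qquad \alpha=\frac r{a^3},\quad\beta=\lim\frac1q\operatorname{tr}(MA^{-1})>0.$$

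Here we used the Marchenko–Pastur moments $p^{-1}\operatorname{tr}A^{-1}\to1/a$ and $p^{-1}\operatorname{tr}A^{-2}\to1/a^3$. The limit $\beta$ exists by polynomial approximation and the asymptotic freeness of $A$ and $ZZ'/n$ (Mingo and Speicher, 2017, Chapter 4).

(a) By uniqueness and rotational invariance, $T=\tau_nI$ and $W=w_nI$. By Lemma 4 these scalars are bounded. Take any subsequence along which they converge, to $\tau\ge1$ and $w\ge a$.

The reference estimate soft-thresholds the singular values of $G$ at $\lambda/w_n$ (Yuan et al., 2007). Reduce $\lambda_0$ below $a(\sqrt\kappa-\sqrt\gamma)$. Then, with probability tending to one, every singular value exceeds the threshold. Put $\mu=\lim\mathbb E\|Z\|_*/(q\sqrt n)>0$ and $u=\lambda/(w\sqrt\tau)$. The traces of (5) become

$$\tau=1+\tau(\gamma-2\mu u+ru^2),\qquad 1-w=\gamma-\mu u.$$

In terms of the quadratics $h(u)=a+2\mu u-ru^2$ and $v(u)=u(a+\mu u)$, this says that $\tau=1/h$ and $\lambda=v/\sqrt h$. If $\tau=\Pi(\lambda)$, then

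$$4\beta^2v^2h=(h/a+\alpha v^2-1)^2.$$

The two sides are polynomials in $u$ of degrees six and eight. So equality holds for only finitely many $u$, and hence for only finitely many $\lambda$. For every other $\lambda$, no limit point of $\tau_n$ equals $\Pi(\lambda)$.

(b) By (18), $\widehat R=P^\perp E+\lambda XA^{-1}U$, where $U$ does not depend on $\lambda$. Therefore

$$\widehat Q=Q_0+\lambda^2Q_1,\qquad \bar W=(1-p/n)I+\lambda\Gamma,$$

with $Q_0,Q_1,\Gamma$ free of $\lambda$. All three are positive semidefinite, the last by (17). Moreover $\operatorname{tr}Q_0/q\to a$ and $\operatorname{tr}Q_1/q\to r/a$.

Suppose that GCV were consistent for uncountably many $\lambda$. Choose a sequence of such values that accumulates inside $(0,\lambda_0)$. Pass to a subsequence of $n$ along which convergence is almost sure at all these values, and fix a sample point. Along a further subsequence, the spectral measures of $\Gamma$ weighted by $Q_0/q$ and by $Q_1/q$ converge on $[0,\infty]$, to $\nu_0$ and $\nu_1$. Then

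$$\int\frac{(\nu_0+\lambda^2\nu_1)(dx)}{(a+\lambda x)^2}=\Pi(\lambda)$$

at the chosen values. By analyticity the identity holds for all $\lambda>0$.

Divide by $\lambda^2$ and let $\lambda\to\infty$. This gives $\nu_1(\{0\})=a^2\alpha$, so the left side is at least $\alpha\lambda^2$ for all $\lambda$. But $\Pi(\lambda)<\alpha\lambda^2$ for large $\lambda$, because $\beta>0$. This is a contradiction. ▮

## 7 Discussion

Under the conditions of Theorem 3, and with $q=o(n)$, the cost of a random Gaussian design is captured by two $q\times q$ matrices. One inflates the error covariance and the other reweights the responses. The orthogonal design calculation of Yuan et al. (2007) is thus close to the general answer, once their weight matrix and the covariance of the predictors are restored.

The threshold has a simple interpretation. A typical deviation of a $p\times q$ estimate has a log-probability of order $nq$, whereas the comparison costs a constant for each of the roughly $q^2$ entries of $T$ and $W$. The two orders meet when $q$ is proportional to $n$. At that point a penalty on the singular values responds to the joint spectrum of $X'X$ and the noise, as (18) shows. A related failure of GCV was found by Patil, Wu and Tibshirani (2024) for early stopped gradient descent. Theorem 4 shows that it also occurs for a convex penalized estimate.

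Several questions remain open. The proofs use Gaussian predictors and errors in an essential way. For $p\ge n$ we have shown that (5) can be solved to within $Cq/\sqrt n$ in case (B), which suffices for Theorem 3, but not that it has an exact solution. When $q$ is proportional to $n$, we have shown that the usual formulas can fail, but have not found a general replacement for them.

## Appendix – Proof of Lemma 3

We write the expected determinant as an average over antisymmetric unitary matrices, and then bound the integrand. The representation is a case of the superbosonization formula (Littelmann, Sommers and Zirnbauer, 2008), and we derive it directly. After rotating $D$, we may assume that $L$ is diagonal.

Let

$$\epsilon=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathbb J=I_q\otimes\epsilon.$$

For complex antisymmetric matrices of order $2q$, put $\langle\Omega,Z\rangle=\sum_{a<b}\Omega_{ab}Z_{ab}$. A prime denotes transposition without conjugation.

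*Averaging over the design.* Take anticommuting generators $\psi_{ja}$, $j\le p$, $a\le2q$, of an exterior algebra. For an antisymmetric matrix $M$ of order $2pq$, write $\omega(M)=\sum_{\alpha<\beta}M_{\alpha\beta}\psi_\alpha\psi_\beta$. Such elements commute with each other, and the top coefficient of $e^{\omega(M)}$ is the Pfaffian $\operatorname{Pf}M$. Also $\operatorname{Pf}(A\otimes\epsilon)=\det A$ for symmetric $A$.

For $x\sim\mathcal N(0,\Phi)$, put $\xi_a=\sum_jx_j\psi_{ja}$ and $\Xi_{ab}=\mathbb E\,\xi_a\xi_b$. Then

$$e^{\omega(xx'\otimes\mathbb J)}=\prod_{i=1}^q(1+\xi_{2i-1}\xi_{2i}).$$

By Wick's formula, the mean of each term in the expansion is the Pfaffian of the corresponding principal submatrix of $\Xi$. These Pfaffians sum to $\operatorname{Pf}(\mathbb J+\Xi)$. Hence the expectation in Lemma 3 is the top coefficient of

$$e^{\omega(D\otimes\epsilon)}\operatorname{Pf}(\mathbb J+\Xi)^s. \tag{19}$$

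*An integral for powers of the Pfaffian.* Let $\Omega=U\mathbb JU'$, where $U$ is Haar distributed on the unitary group of order $2q$. Define

$$\phi(Z)=\mathbb E\{e^{\langle\Omega,Z\rangle}\operatorname{Pf}(\Omega)^{-s}\}.$$

Invariance gives $\phi(AZA')=(\det A)^s\phi(Z)$ for unitary $A$, and analyticity extends this to all $A$. So $\phi(Z)=\phi(\mathbb J)\operatorname{Pf}(Z)^s$.

To find the constant, apply $\operatorname{Pf}(\partial/\partial Z)^s$ at $Z=0$. The left side gives one. For the right side, use the Cayley identity

$$\operatorname{Pf}(\partial/\partial Z)\operatorname{Pf}(Z)^t=t(t+2)\cdots(t+2q-2)\operatorname{Pf}(Z)^{t-1}$$

(Caracciolo, Sokal and Sportiello, 2013). We find that

$$\phi(\mathbb J)^{-1}=c_s=\prod_{j=0}^{q-1}\frac{(s+2j)!}{(2j)!}.$$

Put $\tilde L=L^{1/2}\otimes I_2$ and $\Omega_L=\tilde L\Omega\tilde L$. Replacing $Z$ by $\tilde LZ\tilde L$ gives

$$\operatorname{Pf}(Z)^s=c_s(\det L)^{-s}\,\mathbb E\{e^{\langle\Omega_L,Z\rangle}\operatorname{Pf}(\Omega)^{-s}\}.$$

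This is an identity of entire functions, and the entries of $\Xi$ are commuting nilpotents. We may therefore substitute $Z=\mathbb J+\Xi$. Since $\langle\Omega_L,\Xi\rangle=\omega(\Phi\otimes\Omega_L)$, the top coefficient of (19) equals

$$c_s(\det L)^{-s}\,\mathbb E\bigl\{e^{\langle\Omega_L,\mathbb J\rangle}\operatorname{Pf}(\Omega)^{-s}\operatorname{Pf}(D\otimes\epsilon+\Phi\otimes\Omega_L)\bigr\}. \tag{20}$$

*Bounding the integrand.* First, $|\operatorname{Pf}\Omega|=1$. Next, Weyl's inequalities give $|\det(A+U)|\le\prod_i\{1+\sigma_i(A)\}$ for any unitary $U$. Factor out $(\Phi\otimes L)^{1/2}\otimes I_2$ on both sides, and recall that $\operatorname{Pf}^2=\det$. This yields

$$|\operatorname{Pf}(D\otimes\epsilon+\Phi\otimes\Omega_L)|\le\det(D+\Phi\otimes L).$$

The entries of $\Omega$ have modulus at most one, so

$$\operatorname{Re}\langle\Omega_L,\mathbb J\rangle=\sum_iL_{ii}\operatorname{Re}\Omega_{2i-1,2i}\le\operatorname{tr}L-l\,(q-\operatorname{Re}\langle\Omega,\mathbb J\rangle).$$

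The matrix $\Omega\mathbb J'$ follows the circular symplectic ensemble. Its eigenvalues $e^{it_1},\dots,e^{it_q}$ are each double, and $\langle\Omega,\mathbb J\rangle=\sum_je^{it_j}$. The angles have density

$$\frac{2^q}{(2q)!\,(2\pi)^q}\prod_{i<j}|e^{it_i}-e^{it_j}|^4$$

on $[-\pi,\pi]^q$. We also use Mehta's integral,

$$\int_{\mathbb R^q}e^{-\|x\|^2/2}\prod_{i<j}|x_i-x_j|^4\,dx=(2\pi)^{q/2}\prod_{j=1}^q\frac{(2j)!}2.$$

Both formulas can be found in Forrester (2010, Chapters 2 and 4). Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ and $|e^{it}-e^{it'}|\le|t-t'|$, they give

$$\mathbb E\exp\Bigl\{-l\sum_j(1-\cos t_j)\Bigr\}\le(2\pi)^{-q/2}\Bigl(\frac{\pi^2}{4l}\Bigr)^{q^2-q/2}\prod_{j=0}^{q-1}(2j)!.$$

The last product cancels the denominator of $c_s$. Inserting these bounds in (20) proves the lemma. ▮

---

*Correction to Step 5 of Theorem 2.* The first of the two displays for $\int\varphi_{T_1}^s\varphi_T^{1-s}$ is incorrect and should be disregarded, together with the clause that follows it. The second display is the correct formula and is the only one used.
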